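# Quantum algorithm for iterating nonlinear subroutines at polynomial cost

Claude

*Autonomous unpublished manuscript*

Many quantum learning algorithms, including the one for support matrix machines (SMMs), supply a subroutine for one nonlinear update of an amplitude-encoded vector. Each call consumes several copies of its input, so nesting $T$ updates has a cost exponential in $T$. We prove that this loss can be avoided whenever the updates are nonexpansive. Given arbitrary circuits of size $Q$ that approximate the updates, our algorithm prepares the $T$th iterate to error $\varepsilon$ at cost $\mathrm{poly}(Q,T,1/\varepsilon)$. No smoothness or weakness of the nonlinearity is assumed. For general Lipschitz updates the cost also depends polynomially on the largest product of consecutive Lipschitz constants, and this is necessary. As an application, a least-squares SMM can be trained from start to finish in time polylogarithmic in the number and size of the training matrices.

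## I. INTRODUCTION

Quantum machine learning rests on subroutines that transform a vector of dimension $d$ in time polylogarithmic in $d$. Examples are matrix inversion (HHL) [1], density matrix exponentiation [2], and singular value transformation [3]. Most learning algorithms, however, apply a long sequence of such transformations, some of them nonlinear.

The SMM [4], a matrix classifier with a nuclear norm penalty, shows the difficulty clearly. Duan, Yuan, Liu, and Li [5] gave quantum subroutines for the two steps of its training loop, a linear solve and singular value thresholding (SVT), and proposed to iterate them. Their analysis covers one call of each. But SVT uses $m>1$ copies of a matrix to make one copy of the next, so $T$ rounds use $m^T$ copies. Reading out each iterate instead costs a power of the dimension. Yet SVT never increases distances, so no instability accounts for the exponential cost.

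The same obstacle appears in quantum algorithms for nonlinear differential equations [6] and gradient descent [7]. It has been overcome in special cases, among them affine updates [8], stable quadratic systems with a convergent Carleman embedding [9,10], and noisy quadratic systems with divergence-free drift [11]. A general mean-field approach was proposed in Ref. [12], but the non-Hermitian Hartree approximation behind it can fail [13]. The closest general result we know is quantum dynamic programming [14]. It runs rapidly converging recursions in polynomial depth, but with width exponential in $T$.

We show that every sequence of efficient subroutines for nonexpansive maps can be composed at polynomial total cost. The subroutines are arbitrary circuits, and this creates two difficulties. A circuit that approximates a nonexpansive map may itself have large derivatives, so we cannot linearize around the trajectory. Its guarantee also holds only on identical copies of a pure state, so we must control the entanglement among copies that are reused.

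The proof has two new ingredients. The first is a mean-field algorithm. Occasionally discarding particles makes a many-particle system follow a Hartree equation, up to small jumps, for polynomially long times. This holds in any dimension, even for chaotic dynamics. The second is a ball-shrinking algorithm, which uses conservation of the Hartree energy to produce new iterates without losing the progress stored in the old ones.

Section II sets up the problem and states the main theorem. Section III gives the algorithm and applies it to SMMs, and Sec. IV concludes. The remaining proofs are in the appendices.

## II. REVIEW OF QUANTUM SUBROUTINES

### A. Notations

Vectors carry the Euclidean norm. Matrices are identified with their vectorizations when they are encoded in states. Distances between states are trace distances. A *register* has state space $\mathbb C|0\rangle\oplus\mathbb C^d$, and $x\in\mathbb C^d$ is encoded as

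$$\psi_x=\frac{|0\rangle+\sum_{r=1}^d x_r|r\rangle}{\sqrt{1+\|x\|^2}}.\tag{1}$$

The extra amplitude records the norm and sign of $x$, which are needed to add vectors. The *mean* of a register state $\sigma$ is the vector $(\langle r|\sigma|0\rangle)_{r=1}^d$. It is linear in $\sigma$ and has norm at most $1/2$.

A *subroutine* is a unitary circuit with $m$ input registers, ancillas in a fixed state, and a designated output. The ancillas may contain copies of data states. The circuit may call data oracles, whose inverses and controlled versions we assume to be available. Measurements and random choices are deferred as usual. Its *cost* counts qubits, gates, and oracle calls. It *computes $F$ to accuracy $\eta$* if, for every $x$ in the domain of $F$, it maps $\psi_x^{\otimes m}$ to a state within $\eta$ of $\psi_{F(x)}$. Circuits that call reflections about $\psi_x$ fit this model, since copies simulate such reflections with polynomial overhead [2,15].

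We use three elementary operations.

**(E1) Affine maps.** Suppose $|0\rangle\langle0|+|v\rangle\langle0|+M$ is block-encoded with normalization $\alpha$, meaning that this operator divided by $\alpha$ is a block of an available unitary. Postselection then turns $\psi_x$ exactly into $\psi_{Mx+v}$, with heralded success probability at least $1/[\alpha^2(1+\|x\|^2)]$. This includes rescaling, and extracting or embedding a block of coordinates.

**(E2) Norms.** Measuring copies of $\psi_y$ estimates $1/(1+\|y\|^2)$. Suppose $\|y\|\le r$, with $r\ge1$. Output a further copy with the estimated probability $(1+\|y\|^2)/(1+r^2)$, and otherwise output $|0\rangle$. The result has mean $y/(1+r^2)+O(r^2\eta)$ and uses $\mathrm{poly}(1/\eta)$ copies. It suffices to have independent copies of a state within $\eta$ of $\psi_y$.

**(E3) Arithmetic of means.** Random choice and sign flips give real linear combinations of means, divided by any bound on the sum of the absolute coefficients. Put

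$$O_1=\sum_r|0\rangle\langle r|\otimes|r\rangle\langle0|+\mathrm{H.c.},\qquad O_2=\sum_r i|0\rangle\langle r|\otimes|r\rangle\langle0|+\mathrm{H.c.}$$

These operators act as Pauli matrices on each $\mathrm{span}\{|0,r\rangle,|r,0\rangle\}$ and vanish elsewhere. They can therefore be measured or exponentiated with $\mathrm{polylog}(d)$ gates. If $\sigma,\sigma'$ have means $c,c'$, then

$$\mathrm{tr}[O_1(\sigma\otimes\sigma')]=2\,\mathrm{Re}\langle c,c'\rangle,\qquad \mathrm{tr}_1[O_2(\sigma\otimes I)]=i(|c\rangle\langle0|-|0\rangle\langle c|).\tag{2}$$

### B. The iteration problem

Let $F_1,\dots,F_T$ map the ball $\|x\|\le3$ into $\mathbb C^d$. Put $x_0=0$ and $x_t=F_t(x_{t-1})$, with the scale chosen so that $\|x_t\|\le1$. An unknown initial vector given by copies is included by taking $F_1$ constant. Suppose that, for known constants $L_t$,

$$\|F_t(x)-x_t\|\le L_t\|x-x_{t-1}\|\qquad(\|x\|\le3).\tag{3}$$

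This holds if $F_t$ is $L_t$-Lipschitz. Define $K=\max\{1,\max_{r\le t}L_r\cdots L_t\}$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\eta=1/\mathrm{poly}(T,K,1/\varepsilon)$ with the following property. Given subroutines of cost at most $Q$ that compute $F_1,\dots,F_T$ to accuracy $\eta$, one can prepare $\psi_{x_T}$ to error $\varepsilon$ at cost $\mathrm{poly}(Q,T,K,1/\varepsilon)$.*

Both polynomials are universal, and the dimension enters only through $Q$. For nonexpansive maps $K=1$. These include all proximal maps of convex functions, projections onto convex sets, and gradient steps of standard length on smooth convex functions.

The dependence on $K$ cannot be removed. Let $x_1$ be given by copies, let $F_t(x)=2x$ for $t\ge2$, and let $x_1$ be either $0$ or $|1\rangle/K$. Preparing $\psi_{x_T}$ distinguishes the two cases. The data states have squared overlap $1/(1+K^{-2})$, so $\Omega(K^2)$ copies are required.

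## III. QUANTUM ITERATION

We first replace the iteration by the search for a point inside a family of balls. We then solve that problem and apply the result to SMMs.

### A. Separating-ball reformulation

With suitable weights, the history $(x_1,\dots,x_T)$ is an attracting fixed point of a single map. Theorem 1 thus reduces to the following statement, in which the subroutine need only point away from the solution on average.

**Theorem 2.** *Let $\|z\|\le1$ and $\mu,\eta\in(0,1]$. Suppose a subroutine of cost $Q$ maps copies of $\psi_x$ to a state with mean $g(x)$, where*

$$\mathrm{Re}\langle g(x),x-z\rangle\ge\mu(\|x-z\|^2-\eta)\qquad(\|x\|\le2).\tag{4}$$

*Then $\psi_z$ can be prepared to error $2\sqrt\eta$ at cost $\mathrm{poly}(Q,1/\mu,1/\eta)$.*

For $g(x)\propto Mx-v$ with $M$ positive definite, this is the linear systems problem. Condition (4) also covers nonlinear strongly monotone equations, and subgradients of strongly convex functions. The map $g$ need not be continuous.

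Equation (4) places $z$, up to the error $\eta$, in a ball whose boundary passes through $x$. The next lemma makes such a ball available for every pure input. Put $\kappa=15/\mu$, and let $O^*$ hide factors polynomial in $\kappa$ only.

**Lemma 1.** *Under the hypotheses of Theorem 2, for each $s\in(0,1)$ there is a subroutine $\mathcal B$ of cost $\mathrm{poly}(Q,1/s)$ that outputs a register and a qubit and has the following property. On copies of a state $\psi$, let $c(\psi)/\kappa$ be the mean of the register and $a(\psi)/\kappa$ the Pauli $Z$ expectation of the qubit. Set*

$$P_\psi(y)=\|y\|^2-2\,\mathrm{Re}\langle c(\psi),y\rangle-a(\psi).$$

*Then*

$$P_\psi(z)\le\eta+O^*(s)\quad\text{for every pure state }\psi,\tag{5}$$

$$P_{\psi_{sx}}(x)\ge-O^*(s)\quad\text{for }\|x\|\le2\kappa.\tag{6}$$

Lemma 1 and the reduction of Theorem 1 to Theorem 2 are proved in Appendix A.

### B. Algorithm

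The algorithm keeps a population of registers. For a set $I$ of registers, let $c_I$ and $a_I$ be the averages of $c$ and $a$ over their reduced states, and put

$$\Gamma_I=a_I+\|c_I\|^2.$$

If these states are pure, averaging Eq. (5) gives

$$\|c_I-z\|^2\le\Gamma_I+\eta+O^*(s).\tag{7}$$

So the population certifies a ball containing $z$. Adding members that encode its center shrinks the ball. Certificates of this kind are familiar in classical optimization [16,17].

The quantum problem is to make new members without using up the old ones. We let half of the population evolve with a large multiple of its own $\Gamma$ as the energy, while it weakly drives some blank registers. Its members may be scrambled, but its $\Gamma$ is nearly conserved. If its center stays in place, the blank registers receive that center. If its center moves, the two halves certify different balls, and their combination is smaller. Either outcome is progress.

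#### 1. Mean-field algorithm

Let $\mathcal K$ be the finite-dimensional state space of one *particle*. Let $h$ be a permutation-invariant Hermitian operator on $\mathcal K^{\otimes k}$, with $k\ge2$. Its Hartree equation is

$$i\dot\chi=h_\chi\chi,\qquad h_\chi=k\,(I\otimes\langle\chi|^{\otimes(k-1)})\,h\,(I\otimes|\chi\rangle^{\otimes(k-1)}).\tag{8}$$

This equation conserves the energy $\langle\chi^{\otimes k}|h|\chi^{\otimes k}\rangle$, whose time derivative is $\langle\chi|i[h_\chi,h_\chi]|\chi\rangle=0$. On $n$ particles define $H_n(h)=n\binom nk^{-1}\sum_{|I|=k}h_I$.

*Input.* $N$ copies of a pure state $\chi_0$, where $2J$ divides $N$, and operators $h_1,\dots,h_J$ as above with $\|h_j\|\le k^{-4}J^{-1/2}$.

*Output.* One particle.

*Algorithm.* $\mathrm{MF}(\chi_0;h_1,\dots,h_J)$. For $j=1,\dots,J$:

(1) Discard a number of particles chosen uniformly from $\{0,\dots,N/(2J)-1\}$.

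(2) Apply $e^{-iH_n(h_j)}$ to the $n$ remaining particles.

At the end, return any remaining particle.

**Theorem 3.** *For $\delta\in(0,1)$ there is $N=O(k+J^{12}\delta^{-6})$, independent of $\dim\mathcal K$, for which the following holds. There is a random path $\chi(t)$ of pure states, starting at $\chi_0$, which jumps at each time $j-1$ and then obeys Eq. (8) for $h_j$ until time $j$. Moreover:*

*(i) The sizes of the jumps always sum to at most $\delta$.*

*(ii) The output of MF is within $\delta$ of $\mathbb E|\chi(J)\rangle\langle\chi(J)|$.*

*(iii) The law of the path through the jump at time $j-1$ does not depend on $h_j,\dots,h_J$.*

*Analysis.* The proof is in Appendix B. An evolution of duration $t$ with $\|h\|\le1$ fits into $J=O(k^8t^2+1)$ steps, so polynomially many particles suffice. Standard mean-field bounds require exponentially many [18,19]. Following the exact orbit is in general impossible with fewer, because nonlinear Schrödinger dynamics can separate exponentially close states [20]. The jumps avoid this obstruction, and they barely change the energy.

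The idea that decoherence prolongs classical behavior is known; see Ref. [21] for rigorous bounds that depend on the number of degrees of freedom. Our dimension-free proof combines Pickl's counting of excitations [19] with the idea of conditioning on a random number of measured particles [22].

#### 2. Ball-shrinking algorithm

Let $s$ be small, with $1/s$ an even integer. Put $R=s^{-2}$ and $S=1+\lceil2s^{-1}\ln(1/s)\rceil$. A particle now consists of $R+S/s$ registers, all initially in $|0\rangle$. At any time $R$ of them are *active*.

*Input.* The subroutine $\mathcal B$ of Lemma 1.

*Output.* A state close to $\psi_z$.

*Algorithm.* Perform $S$ rounds of steps (1)–(3), and then step (4).

(1) Split the active registers uniformly at random into equal halves $A$ and $B$. Take a set $Y$ of $1/s$ unused registers.

(2) Toss a fair coin, except that the last round counts as heads. On heads put $t_*=1$. On tails choose $t_*$ uniformly from $[0,1]$. Run the Hartree evolution for time $t_*$ with energy

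$$\mathcal E=s^{-2}\Gamma_A+s\sum_{j\in Y}\mathrm{tr}\big[\rho_j\,i(|c_A\rangle\langle0|-|0\rangle\langle c_A|)\big],\tag{9}$$

where $\rho_j$ is the reduced state of register $j$.

(3) On heads, replace $1/s$ uniformly chosen active registers by $Y$. On tails, abandon $Y$.

(4) Take one register of the last set $Y$ and rescale it by $1/s$ using (E1). If the postselection fails, start again.

The random choices in steps (1)–(3) are made in advance, and all rounds are executed by a single run of MF. Appendix C shows that Eq. (9) is the energy of an efficiently simulable operator $h$. It has $\|h\|\le\Lambda=O^*(s^{-2})$ and $k=2m+1$, where $m$ is the number of inputs of $\mathcal B$.

Take $J$ to be the least multiple of $S$ with $J\ge(k^4S\Lambda)^2$, and put $\delta=s^4/k$. Each round uses $J/S$ steps with $h_j=(S/J)h$. The step containing $t_*$ is scaled down to end at $t_*$, and the later steps of that round have $h_j=0$.

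*Analysis (proof of Theorem 2).* By Appendix C, $h_\chi$ is a scalar plus a sum of one-register operators supported on $A\cup Y$. Let $\phi_j(t)$ be the pure state obtained from $|0\rangle$ by evolving under the operator for register $j$ along the path of Theorem 3. Between jumps, the same unitary acts on $\chi$ and on $\bigotimes_j\phi_j$, up to a phase. These two states therefore remain within $\delta$ of each other. Replacing $\rho_j$ by $\phi_j$ changes $a$ and $c$ by $O(\kappa m\delta)=O^*(s^4)$. From now on we evaluate $a_I,c_I,\Gamma_I$ on the $\phi_j$, so that Eq. (7) applies.

Consider one round, with time $t$ measured from its start. The states in $B$ do not move. The second term of Eq. (9) is bounded by $\kappa$, and the jumps change $\mathcal E$ by at most $2k\Lambda\delta$ in total. Conservation of energy gives

$$\Gamma_A(t)=\Gamma_A(0)+O^*(s^2).\tag{10}$$

Every register in $Y$ obeys $\dot\phi=s(|\tilde c\rangle\langle0|-|0\rangle\langle\tilde c|)\phi$ with the same $\tilde c=c_A(t)+O^*(s^4)$. At $t=1$ it is therefore in the state $\psi_{sx}$, up to a phase, where

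$$x=\int_0^1c_A(t)\,dt+O^*(s),\qquad\|x\|\le2\kappa.\tag{11}$$

Write $\Gamma=\Gamma_{A\cup B}$ and $\Delta(t)=\|c_A(t)-c_B\|$. The parallelogram law gives

$$\Gamma(t)=\tfrac12[\Gamma_A(t)+\Gamma_B]-\tfrac14\Delta(t)^2.\tag{12}$$

By property (iii), the split is independent of the states at the start of the round. Sampling without replacement then gives $\mathbb E\Delta(0)^2=O(\kappa^2/R)=O^*(s^2)$. Hence

$$\mathbb E\Gamma(t)=\mathbb E\Gamma(0)-\tfrac14\mathbb E\Delta(t)^2+O^*(s^2).\tag{13}$$

Let $\Gamma'$ be the value for the active registers after step (3). Let $v=\mathbb E\int_0^1\Delta(t)^2dt$, computed in a heads round. By property (iii), stopping at $t_*$ does not change the law of the path up to $t_*$. Thus

$$\mathbb E[\Gamma'\mid\text{tails}]=\mathbb E\Gamma(0)-v/4+O^*(s^2).\tag{14}$$

Now suppose the coin shows heads. Let $\bar a,\bar c$ be the averages over $A\cup B$ at time 1, and let $D$ be the set removed in step (3). The new averages are $\bar a+s(a_Y-a_D)$ and $\bar c+s(c_Y-c_D)$. Expanding the square and averaging over $D$ gives

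$$\mathbb E_D\Gamma'=(1-s)\Gamma(1)-sP_{\psi_{sx}}(\bar c)+O^*(s^2).\tag{15}$$

By Eq. (11), $\|x-\bar c\|\le\int_0^1\Delta\,dt+\Delta(1)/2+O^*(s)$. The function $P_{\psi_{sx}}$ is $O(\kappa)$-Lipschitz on the ball of radius $2\kappa$. Equation (6) and the arithmetic-geometric mean inequality now yield

$$-sP_{\psi_{sx}}(\bar c)\le\tfrac14\int_0^1\Delta^2dt+\tfrac18\Delta(1)^2+O^*(s^2).$$

Insert this and Eq. (13) into Eq. (15). Since $s\le1/2$, the terms in $\Delta(1)^2$ have a nonpositive sum, and

$$\mathbb E[\Gamma'\mid\text{heads}]\le(1-s)\mathbb E\Gamma(0)+v/4+O^*(s^2).\tag{16}$$

The unknown motion $v$ cancels in the average of Eqs. (14) and (16):

$$\mathbb E\Gamma'\le(1-s/2)\,\mathbb E\Gamma(0)+O^*(s^2).\tag{17}$$

Initially $|\Gamma|=O^*(1)$, so $\mathbb E\Gamma\le O^*(s)$ after $S-1$ rounds. In the last round, symmetry between $A$ and $B$ and Eq. (12) give $\mathbb E\Gamma_A(0)\le O^*(s)$. Equations (7), (10), and (11), with convexity of the squared norm, imply

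$$\mathbb E\|x-z\|^2\le\eta+O^*(s).\tag{18}$$

Step (4) multiplies the amplitude of $|0\rangle$ by $s$. It maps $\psi_{sx}$ to $\psi_x$ with probability between $s^2$ and $s^2(1+\|x\|^2)$. Also,

$$1-|\langle\psi_x|\psi_z\rangle|^2\le\frac{\|x-z\|^2}{1+\|x\|^2},$$

because $|0\rangle+x$ is within $\|x-z\|$ of the line through $\psi_z$. The infidelity conditioned on success is therefore at most $\mathbb E\|x-z\|^2$. Postselection enlarges the errors $O(\delta)$ of MF and of its simulation only to $O(s^2)$. After $O(s^{-2}\log(1/s))$ attempts the failure probability is at most $s$.

Choosing $s=\eta/\mathrm{poly}(\kappa)$ makes the total error at most $2\sqrt\eta$. All of $R,S,k,J,N$ are polynomial in $Q,1/\mu,1/\eta$, and by Appendix C so is the cost. ∎

### C. Classification

Let $(\mathbf X_i,y_i)_{i=1}^n$ be training data with $\mathbf X_i\in\mathbb R^{p\times q}$ and $y_i=\pm1$. Up to a rescaling of the labels, the least-squares SMM of Ref. [5] is

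$$(\mathbf W^*,b^*)=\arg\min_{\mathbf W,b}\ \tfrac12\|\mathbf W\|_F^2+\tau\|\mathbf W\|_*+\frac{\gamma}{2n}\sum_{i=1}^n[\mathrm{tr}(\mathbf X_i^T\mathbf W)+b-y_i]^2.\tag{19}$$

Take $\gamma\ge1$ and $\tau>0$. Define $\mathcal X(\mathbf W)=n^{-1/2}(\mathrm{tr}\,\mathbf X_i^T\mathbf W)_i$ and $\bar y=y/\sqrt n$. Suppose that circuits of cost $Q$ prepare $\bar y$ and block-encode $\mathcal X$ with normalization $\alpha$. The normalized data and state-preparation oracles of Ref. [5] give $\alpha=1$ and $Q=\mathrm{polylog}(npq)$.

**Theorem 4.** *At cost $\mathrm{poly}(Q,\alpha,\gamma,1/\tau,1/\varepsilon)$ one can prepare $\psi_{\mathbf W^*}$ to error $\varepsilon$. Given copies of $\psi_{\mathbf X}$ with $\|\mathbf X\|_F\le1$, one can also estimate $\mathrm{tr}(\mathbf X^T\mathbf W^*)+b^*$ to error $\varepsilon$, with probability at least $2/3$, within the same bound.*

*Proof.* Let $e=(1,\dots,1)/\sqrt n$ and $\mathbf P=I-ee^T$. The optimal offset is $b=\langle e,\bar y-\mathcal X\mathbf W\rangle$, and eliminating it turns the loss into $\frac\gamma2\|\mathbf P(\mathcal X\mathbf W-\bar y)\|^2$. Allowing complex $\mathbf W$ does not change the minimizer, by strict convexity and invariance under conjugation. Comparison with $\mathbf W=0$ gives $\|\mathbf W^*\|_F\le\sqrt\gamma$.

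Put $\theta=1/(1+\gamma\alpha^2)$ and, starting from zero, alternate the maps

$$\mathbf W\mapsto\mathbf W-\theta[\mathbf W+\gamma\mathcal X^\dagger\mathbf P(\mathcal X\mathbf W-\bar y)],\qquad\mathbf W\mapsto\mathcal D_{\theta\tau}(\mathbf W).$$

Here $\mathcal D_\lambda$ replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$. The first map is $(1-\theta)$-Lipschitz. The second is the proximal map of $\theta\tau\|\cdot\|_*$ [23], so it is nonexpansive. Their composition fixes $\mathbf W^*$, and after $t$ pairs of steps the error is at most $(1-\theta)^t\sqrt\gamma$. All iterates, including the intermediate ones, have norm at most $2\sqrt\gamma+\theta\gamma\alpha\le3\sqrt\gamma$.

The first map has a subroutine by (E1), and the second by Appendix C. After rescaling by $3\sqrt\gamma$, Theorem 1 applies with $K=1$ and $T=O(\theta^{-1}\log(2\gamma/\varepsilon))$. Running it at a polynomially smaller error and undoing the scaling gives $\psi_{\mathbf W^*}$. The decision value is a sum of inner products, which (E1)–(E3) estimate. ∎

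No assumption is made on the ranks or singular value gaps of the data or the iterates.

## IV. CONCLUSIONS

Efficiently computable nonexpansive maps on amplitude-encoded vectors remain efficiently computable after polynomially many compositions. The consumption of copies by each step therefore does not force an exponential cost. For such iterations it suffices to design a quantum subroutine for a single step, as was done for SMMs. Theorem 3 separately shows that Hartree dynamics can be simulated for long times with small backward error in any dimension.

The polynomials obtained here have large degree, and we have not tried to lower it. Whether a particular application beats classical computation depends on its input model, since classical sampling methods compete with quantum algorithms for low-rank data [24]. We also leave open whether $K$ can be replaced by the largest Lipschitz constant of the compositions $F_t\circ\cdots\circ F_r$.

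## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* Up to a phase, write $\psi=\psi_{sx}$, with $\|x\|=\infty$ if $\langle0|\psi\rangle=0$. Use $\mathrm{poly}(1/s)$ copies and (E2) for a test that accepts when $\|x\|\le1$ and rejects when $\|x\|\ge2$, with error probability at most $s$.

On rejection, produce $(c,a)=(0,1)$. The corresponding function is $P(y)=\|y\|^2-1$. It satisfies $P(z)\le0$, and $P(x)\ge0$ unless the test erred.

On acceptance we have $\|x\|<2$ unless the test erred. By (E1), convert further inputs into copies of $\psi_x$, with failure probability at most $s$. The given subroutine and (E2) supply states with means $g(x)$ and $x/5+O(s)$. By (E3), produce

$$c=x-\frac{g(x)}{2\mu},\qquad a=\frac{\mathrm{Re}\langle g(x),x\rangle}{\mu}-\|x\|^2,$$

up to errors $O^*(s)$. The absolute coefficients sum to $5+1/(2\mu)$ and $5/(2\mu)+25/2$, respectively, and both sums are at most $\kappa$. This pair gives

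$$P(y)=\|y-x\|^2+\mu^{-1}\mathrm{Re}\langle g(x),y-x\rangle.$$

Thus $P(x)=0$, and $P(z)\le\eta$ by Eq. (4). Since $P$ is affine in $(c,a)$, averaging over the test proves Eqs. (5) and (6). ∎

*Proof of Theorem 1.* Put $K_0=1$ and $K_t=\max\{1,L_tK_{t-1}\}$, so that $K_t\le K$. Define

$$w_t=\frac{(1-1/(2T))^t}{K_t\sqrt T}.$$

Then $1/(2K\sqrt T)\le w_t\le1/\sqrt T$ and $w_tL_t\le(1-1/(2T))w_{t-1}$. The target $z=(w_1x_1,\dots,w_Tx_T)\in\mathbb C^{Td}$ has $\|z\|\le1$.

For $\|\xi\|\le2$ put $y_t=\xi_t/w_t$ and $y_0=0$. Copies of $\psi_{y_t}$ are obtained from copies of $\psi_\xi$ by (E1). Use (E2) to test $\|y_{t-1}\|\le2$ against $\|y_{t-1}\|\ge3$, with error probability at most $\eta$. Let $\pi_t$ be 1 in the first case, 0 in the second, and the acceptance probability in between. Define

$$G(\xi)_t=w_t[\pi_tF_t(y_{t-1})+(1-\pi_t)F_t(0)],$$

omitting the first term when $\pi_t=0$. If $\pi_t<1$, then $\|x_{t-1}\|\le1\le\|y_{t-1}-x_{t-1}\|$. So in all cases Eq. (3) gives $\|G(\xi)_t-z_t\|\le w_tL_t\|y_{t-1}-x_{t-1}\|$. Summing squares yields $\|G(\xi)-z\|\le(1-1/(2T))\|\xi-z\|$, and therefore

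$$\mathrm{Re}\langle\xi-G(\xi),\xi-z\rangle\ge\|\xi-z\|^2/(2T).$$

All values of $F_t$ have norm at most $5K$. Run the subroutine for $F_t$ on $y_{t-1}$ or on $0$, according to the test, and combine the results by (E1)–(E3). This produces a state with mean $\lambda[\xi-G(\xi)+e(\xi)]$, where $\lambda=1/\mathrm{poly}(T,K)$ is known and $\|e(\xi)\|\le\mathrm{poly}(T,K)\eta$.

Thus Eq. (4) holds with $\mu=\lambda/(2T)$ and error parameter $\mathrm{poly}(T,K)\eta$. Theorem 2 prepares $\psi_z$ to error $\mathrm{poly}(T,K)\sqrt\eta$. Extracting the last block and dividing it by $w_T$ succeeds with probability at least $1/\mathrm{poly}(T,K)$. A suitable $\eta=\varepsilon^2/\mathrm{poly}(T,K)$ completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 3

In this appendix $C$ denotes absolute constants. Let $\Psi$ be a symmetric pure state of $n$ particles. Write $\langle\cdot\rangle$ for its expectations, and $\rho,\rho^{(2)}$ for its one- and two-particle marginals. For a unit vector $\chi$, put $p=|\chi\rangle\langle\chi|$ and $q=I-p$. The operator $\mathcal N_\chi=\sum_{j=1}^nq_j$ counts *excitations*. When $\chi$ is a top eigenvector of $\rho$, define

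$$u=1-\lambda_{\max}(\rho),\qquad\Xi=(q\otimes q)\rho^{(2)}(\chi\otimes\chi).\tag{B1}$$

We will show that $\Xi$ drives the growth of $u$, while measuring a particle lowers $u$ in proportion to $\|\Xi\|^2$.

The *symbol* of an $l$-particle operator $G$ is the function $\phi\mapsto\langle\phi^{\otimes l}|G|\phi^{\otimes l}\rangle$ on unit vectors.

**Lemma 2.** *Let $G$ be Hermitian and $l\le n$. If the symbol of $G$ and its first derivatives vanish at a unit vector $\chi$, then $|\langle G\rangle|\le3l^3\|G\|(f+1/n)$, where $f=\langle q_1\rangle$.*

*Proof.* We may symmetrize $G$. The hypothesis then says that $G\chi^{\otimes l}$ has no component with zero or one excitation. With $\Pi_0=p^{\otimes l}$, write $G\Pi_0=\sum_{j=2}^lG_j$, where $G_j$ creates exactly $j$ excitations and $\|G_j\|\le\|G\|$. Since $\langle I-\Pi_0\rangle\le lf$,

$$|\langle G\rangle|\le\|G\|\,lf+2\sum_{j=2}^l|\langle G_j\rangle|.$$

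Let $\Psi_r$ be the component of $\Psi$ with $\mathcal N_\chi=r$. By symmetry and a union bound, its part with at least two excitations among the first $l$ particles has norm at most $(lr/n)\|\Psi_r\|$. Hence

$$|\langle G_j\rangle|\le\|G\|\frac ln\sum_r(r+j)\|\Psi_{r+j}\|\|\Psi_r\|\le\|G\|\,l\Big(f+\frac j{2n}\Big).$$

Summing over $j$ proves the claim. ∎

**Lemma 3.** *There is a measurement of one particle that leaves the others in a symmetric pure state, whose value $u'$ satisfies $\mathbb Eu'\le u-\|\Xi\|^2/4$.*

*Proof.* Let $\chi$ be the top eigenvector in Eq. (B1). Let $\xi$ be a standard complex Gaussian vector in $\chi^\perp$, with expectation $\mathbb E_0$, and put $v=\chi+\xi$. Since $\mathbb E_0|v\rangle\langle v|=I$, these operators define a rank-one measurement. Outcome $\xi$ has density $w=\langle v|\rho|v\rangle$ relative to the Gaussian law. The new marginal $\rho_\xi$ satisfies

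$$w\rho_\xi=(I\otimes\langle v|)\rho^{(2)}(I\otimes|v\rangle).$$

Put $y=q\rho_\xi\chi$. Gaussian moments with unequal numbers of $\xi$ and $\bar\xi$ vanish, so $\mathbb E_0[w\,y\otimes\xi]=\Xi$. By Cauchy–Schwarz,

$$\|\Xi\|^4\le\mathbb E_0[w\|y\|^2]\;\mathbb E_0[ww'],\qquad w'=\|(I\otimes\langle\xi|)\Xi\|^2.$$

Both $w$ and $w'$ are sums of squared moduli of affine forms in $\xi$ or in $\bar\xi$, and their means are $1$ and $\|\Xi\|^2$. Each such form $X$ satisfies $\mathbb E_0|X|^4\le2(\mathbb E_0|X|^2)^2$. Termwise Cauchy–Schwarz gives $\mathbb E_0[ww']\le2\|\Xi\|^2$. Thus $\mathbb E\|y\|^2\ge\|\Xi\|^2/2$ under the law of the outcome.

Finally, $\|\rho_\xi\chi\|^2=\langle\chi|\rho_\xi|\chi\rangle^2+\|y\|^2\le1$, so

$$\lambda_{\max}(\rho_\xi)\ge\|\rho_\xi\chi\|\ge\langle\chi|\rho_\xi|\chi\rangle+\|y\|^2/2.$$

Take expectations and use $\mathbb E\rho_\xi=\rho$. ∎

**Lemma 4.** *Let $n\ge2k$ and $\|h\|\le\omega\le k^{-4}$. Let $\chi$ be a top eigenvector of $\rho$, and suppose $\|q_1\cdots q_i\Psi\|\le\beta^i$ for $i=1,2,3$, where $\beta\le1$. Evolve $\Psi$ by $H_n(h)$ and $\chi$ by Eq. (8), and put $f(t)=\langle q_1\rangle$. Then*

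$$f(1)\le u+Ck^4\omega(\|\Xi\|+\beta^3)+Ck^6\omega^2(u+1/n).\tag{B2}$$

*Proof.* By symmetry, $f'=\langle G\rangle$ with

$$G=G^0+\frac1k\sum_{j\le k}\dot q_j,\qquad G^0=i\Big[h,\sum_{j\le k}q_j\Big],\qquad\dot q=-i[h_\chi,q].$$

From $\|h_\chi\|\le k\omega$ and $\|\dot h_\chi\|\le2k^3\omega^2$ we get $\|G\|\le Ck\omega$ and $\|\dot G\|\le Ck^3\omega^2$.

Next, $f''=\langle\dot G\rangle+n\,\mathbb E_I\langle i[h_I,G]\rangle$ for a uniformly random $k$-subset $I$. The overlap $X=|I\cap\{1,\dots,k\}|$ has $\mathbb EX=k^2/n$ and $\mathbb EX(X-1)\le k^4/n^2$. Terms with $X=0$ vanish, and all terms with $X=1$ have the same expectation. Therefore

$$f''=\langle\tilde G\rangle+O(k^5\omega^2/n),\qquad\tilde G=\dot G+k^2\,i[h_{\{k,\dots,2k-1\}},G],$$

and $\|\tilde G\|\le Ck^3\omega^2$.

Let $\phi(t)$ be any other solution of Eq. (8). Direct differentiation shows that the symbols of $G$ and $\tilde G$ at $\phi(t)$ are the first and second time derivatives of $\langle\phi(t)|q(t)|\phi(t)\rangle$. This function is smooth in time and in the initial value of $\phi$. It is nonnegative, and it vanishes at all times when $\phi=\chi$. Its first derivatives with respect to $\phi$ therefore also vanish there at all times, and the same is true of its time derivatives. Lemma 2 thus applies to both operators and gives

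$$|f'|\le Ck^4\omega(f+1/n),\qquad|f''|\le Ck^6\omega^2(f+1/n).$$

By Grönwall's inequality, $f+1/n\le C(u+1/n)$ on $[0,1]$.

It remains to bound $f'(0)$. At time zero $q$ commutes with $\rho$, so $f'(0)=\langle G^0\rangle$. Let $\Pi_i$ project onto exactly $i$ excitations among the first $k$ particles. Then $\Pi_0G^0\Pi_0=\Pi_1G^0\Pi_1=0$, and $\|\Pi_{\ge i}\Psi\|\le(\sqrt k\beta)^i$ for $i\le3$. It follows that

$$f'(0)=2\,\mathrm{Re}\langle\Pi_1G^0\Pi_0+\Pi_2G^0\Pi_0\rangle+O(k^3\omega\beta^3).$$

The displayed operator is a sum of at most $k^2$ terms of the form $|v\rangle\langle\chi^{\otimes i}|\otimes p^{\otimes(k-i)}$, up to the order of the particles. Here $i\in\{1,2\}$, $v\in(\chi^\perp)^{\otimes i}$, and $\|v\|\le2k\omega$. Replacing $p^{\otimes(k-i)}$ by the identity changes the expectation of a term by at most $\|v\|(\sqrt k\beta^{i+1})(\sqrt k\beta)$. After this replacement, the expectation is $\langle\chi|\rho|v\rangle=0$ for $i=1$ and $\langle\Xi,v\rangle$ for $i=2$. Hence $|f'(0)|\le Ck^4\omega(\|\Xi\|+\beta^3)$, and Taylor's theorem proves Eq. (B2). ∎

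*Proof of Theorem 3.* Let $n_*=\lceil C_0J^4/\delta^2\rceil$ for a large constant $C_0$. Let $N$ be the least multiple of $2J$ with $N\ge n_*^3+4k$, and put $b^2=2n_*/N$. At least $N/2$ particles remain throughout.

We define a reference process, used only in the analysis. It starts from $\chi_0^{\otimes N}$. Before step $j$, its state is pure, symmetric, and supported on $\mathcal N_{\chi(j-1)}\le n_*$. Step $j$ has four parts.

(a) Measure the particles that MF discards, one at a time, using Lemma 3 for the current state.

(b) Let $\chi$ jump to a top eigenvector $\chi'$ of the resulting marginal.

(c) Evolve the state by $H_n(h_j)$, and $\chi'$ by Eq. (8), for unit time. Call the resulting vector $\chi(j)$, and let $f_j=\langle q_1\rangle$ relative to it.

(d) Project onto $\mathcal N_{\chi(j)}\le n_*$ and normalize. If the projection is zero, use $\chi(j)^{\otimes n}$ instead.

Property (iii) holds by construction.

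Part (a) preserves the bound on excitations relative to the old $\chi$. Thus $\langle q_1\cdots q_i\rangle\le b^{2i}$ after it. Let $\theta$ be the size of the jump, so that $\theta^2=\langle\chi'|q|\chi'\rangle$. Then $b^2\ge\lambda_{\max}(\rho)\theta^2\ge(1-b^2)\theta^2$, which gives $\theta^2\le2b^2$. The jumps sum to at most $\sqrt2Jb\le2J/n_*\le\delta$, proving (i).

For the new projector $q'$ we have $\|q'-q\|=\theta$, so $q'\le2q+4b^2I$. Consequently $\langle q'_1\cdots q'_i\rangle\le(6b^2)^i$. Lemma 4 applies with $\beta=\sqrt6\,b$, and $N\beta^3\le C$.

Part (d) does not increase $\langle q_1\rangle$. Hence $u\le f_{j-1}$ before part (a), where $f_0=0$. Sum Lemma 3 over $N/(2J)$ successive measurements, and recall that the stopping point is uniform. Conditionally on the past, the state after part (a) satisfies

$$\mathbb Eu\le f_{j-1},\qquad\mathbb E\|\Xi\|^2\le8Jf_{j-1}/N.$$

Put $U_j=N\,\mathbb Ef_j$. Lemma 4 with $\omega=k^{-4}J^{-1/2}$ and Jensen's inequality give

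$$U_j\le(1+C/J)U_{j-1}+C\sqrt{U_{j-1}}+C.$$

Since $\sqrt U\le U/J+J$ and $U_0=0$, we obtain $U_j\le CJ^2$ for all $j\le J$.

Measuring a particle and forgetting the outcome is the same as discarding it. The averaged reference process therefore differs from MF only in part (d). By Markov's inequality, that part moves the state by at most $\sqrt{Nf_j/n_*}$. Channels contract trace distance, so the total error is at most

$$\sum_{j=1}^J\sqrt{U_j/n_*}\le CJ^2/\sqrt{n_*}\le\delta/2.$$

The final one-particle marginal of the reference process is within $b\le\delta/2$ of $\chi(J)$. This proves (ii). ∎

## APPENDIX C: PREPARATION OF $h$, $e^{-iH_n}$, AND $\psi_{\mathcal D_\lambda(\mathbf A)}$

*The operator $h$.* Take $k=2m+1$ particles. For $i,i'\in A$, let $V$ run one instance of $\mathcal B$ on register $i$ of particles $1,\dots,m$, and another on register $i'$ of particles $m+1,\dots,2m$. For an observable $O$ put

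$$\hat O=\mathbb E_{i,i'}\,\mathrm{tr}_{\rm anc}[(I\otimes\sigma_{\rm anc})V^\dagger OV],$$

where $i,i'$ are independent and uniform, and $\sigma_{\rm anc}$ is the ancilla state. Let $Z$ act on the first output qubit and $O_1$ on the two output registers. Let $O_2^{(j)}$ act on the first output register and on register $j$ of the last particle. Define $h$ as the average over particle permutations of

$$s^{-2}\Big(\kappa\hat Z+\frac{\kappa^2}{2}\hat O_1\Big)+s\kappa\sum_{j\in Y}\hat O_2^{(j)}.\tag{C1}$$

By Eq. (2), its energy is Eq. (9). The coefficients sum to $\Lambda=O^*(s^{-2})$. For fixed $i,i'$, each term touches at most one register of each particle. Hence $h_\chi$ is a scalar plus one-register operators on $A\cup Y$. The operator on each $j\in Y$ is $is(|c_A\rangle\langle0|-|0\rangle\langle c_A|)$.

*The unitary $e^{-iH_n}$.* We use the small-rotation method of Refs. [2,25]. The operator $H_n(h_j)$ equals a known number $\lambda\le N\Lambda$ times the average of $\mathrm{tr}_{\rm anc}[(I\otimes\sigma_{\rm anc})V^\dagger OV]$. The average is over a random ordered tuple of distinct particles, random $i,i'$, and a term of Eq. (C1) chosen in proportion to its coefficient.

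Sample these choices, attach fresh ancillas, apply $V^\dagger e^{-i\lambda O/M}V$, and discard the ancillas. Expansion to second order shows that the averaged channel differs from conjugation by $e^{-iH_n(h_j)/M}$ by $O(\lambda^2/M^2)$ in diamond norm. Using $M=O(JN^2\Lambda^2/\delta)$ repetitions per step simulates all of MF to error $\delta$. Only the circuit $V$ is inverted; the preparation of the data states is not.

*The thresholded state.* This is the SVT subroutine of Ref. [5], adapted to the encoding (1). Let $\|\mathbf A\|_F\le3$, and store $|0\rangle$ as $|0\rangle|0\rangle$ in $(\mathbb C\oplus\mathbb C^p)\otimes(\mathbb C\oplus\mathbb C^q)$. The left marginal of $\psi_{\mathbf A}$ is

$$\rho=(|0\rangle\langle0|+\mathbf A\mathbf A^\dagger)/\nu,\qquad\nu=1+\|\mathbf A\|_F^2\le10.$$

For a threshold $\lambda>0$ we have $\mathcal D_\lambda(\mathbf A)=\varphi(\mathbf A\mathbf A^\dagger)\mathbf A$, where $\varphi(t)=1-\lambda/\sqrt t$ for $t>\lambda^2$ and $\varphi(t)=0$ otherwise. This function takes values in $[0,1]$ and is $1/(2\lambda^2)$-Lipschitz.

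Estimate $\nu$ by (E2), and run phase estimation for $\rho$ on the left factor, both with precision and failure probability $\zeta$. Rotate a flag to have amplitude $\varphi(\tilde\nu\tilde t)$, where $\tilde\nu$ and $\tilde t$ are the two estimates. Use amplitude 1 when the left factor is $|0\rangle$. Undo the phase estimation, and postselect on the flag and on a clean work register.

Unless the estimate of $\nu$ failed, the applied operator is within $O(\zeta(1+\lambda^{-2}))$ of $|0\rangle\langle0|+\varphi(\mathbf A\mathbf A^\dagger)$. It succeeds with probability at least $1/10$. Controlled evolution under $\rho$ for total time $t$ takes $O(t^2/\zeta)$ copies at error $\zeta$ [2,15]. Thus $\mathcal D_\lambda$ is computed to accuracy $\eta$ at cost $\mathrm{poly}(1/\lambda,1/\eta,\log(pq))$.

---

[1] A. W. Harrow, A. Hassidim, and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[2] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

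[3] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, in *Proceedings of STOC* (2019), p. 193.

[4] L. Luo, Y. Xie, Z. Zhang, and W.-J. Li, in *Proceedings of ICML* (2015), p. 938.

[5] B. Duan, J. Yuan, Y. Liu, and D. Li, Phys. Rev. A **96**, 032301 (2017).

[6] S. K. Leyton and T. J. Osborne, arXiv:0812.4423.

[7] P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione, and S. Lloyd, New J. Phys. **21**, 073023 (2019).

[8] I. Kerenidis and A. Prakash, Phys. Rev. A **101**, 022316 (2020).

[9] J.-P. Liu, H. Ø. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa, and A. M. Childs, Proc. Natl. Acad. Sci. USA **118**, e2026805118 (2021).

[10] H.-C. Wu and X. Li, arXiv:2610.35824.

[11] S. Bravyi, A. Byrne, M. Zayats, and S. Zhuk, arXiv:2606.08349.

[12] S. Lloyd, G. De Palma, C. Gokler, B. Kiani, Z.-W. Liu, M. Marvian, F. Tennie, and T. Palmer, arXiv:2011.06571.

[13] M. Ginzburg, S. Rademacher, and G. De Palma, arXiv:2601.13038.

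[14] J. Son, M. Gluza, R. Takagi, and N. H. Y. Ng, arXiv:2403.09187.

[15] S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder, npj Quantum Inf. **3**, 13 (2017).

[16] Yu. Nesterov and L. Scrimali, Discrete Contin. Dyn. Syst. **31**, 1383 (2011).

[17] S. Bubeck, Y. T. Lee, and M. Singh, arXiv:1506.08187.

[18] I. Rodnianski and B. Schlein, Commun. Math. Phys. **291**, 31 (2009).

[19] P. Pickl, Lett. Math. Phys. **97**, 151 (2011).

[20] A. M. Childs and J. Young, Phys. Rev. A **93**, 022314 (2016).

[21] F. Hernández, D. Ranard, and C. J. Riedel, arXiv:2306.13717.

[22] F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. **342**, 47 (2016).

[23] J.-F. Cai, E. J. Candès, and Z. Shen, SIAM J. Optim. **20**, 1956 (2010).

[24] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang, J. ACM **69**, 33 (2022).

[25] E. Campbell, Phys. Rev. Lett. **123**, 070503 (2019).
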